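# Source-seeking unicycle swarms can split and escape at every gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bautista et al. guide constant-speed unicycles to the maximum of a scalar field by turning every robot toward one direction computed from the field readings. They argue that a large gain keeps the deformation of the swarm small, and that a small swarm then stays near the source. We show that both guarantees fail at every gain.

Take any elliptically symmetric signal and any non-degenerate deployment, however small, that is mirror symmetric about a principal axis and has no robot on it. There are initial headings, arbitrarily close to one another and independent of the gain, for which every symmetric solution splits in two and carries the centroid to infinity. For four robots the solution is unique, and we compute the escape speed. For a square in a radial field it is $1/\sqrt2$ times the robot speed.

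Exact symmetry is not essential. After an arbitrarily small change to the tails of a round Gaussian, which keeps it log-concave, every gain has an open set of initial states from which the swarm passes the source and never returns. We do not estimate the size of this set. With the idealized direction built from the exact gradient, the robots in our symmetric examples also escape, but their centroid does not.

## I. Introduction

### A. Motivation and aim

A robot team can climb a scalar field by weighting each robot's offset from the centroid with its reading and adding the results. Bautista et al. [1] prove that this vector points uphill, away from the source, for every sufficiently small non-degenerate formation. They then use it to steer unicycles that travel at constant speed, a common model of fixed-wing drones.

Their unicycle controller has no term that holds the formation together. Cohesion is expected to follow because robots that turn toward the same direction become parallel. We ask how far this argument can be taken. We find that no gain, no bound on the initial size and no positive tolerance on the initial headings guarantees that the swarm stays near the source.

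### B. Overview of our construction

Let a symmetric swarm approach the source along its axis, with half of the robots pointing slightly right and their mirror images slightly left. When the swarm overshoots, the common direction reverses. Each robot turns the shorter way, so the two halves turn in opposite senses. Later reversals keep them moving apart.

The halves now sample the field far from the centroid. We arrange that, within each half, the front robots are nearer to the source than the rear ones. The readings then indicate that the source is ahead, even after it has been left behind.

### C. Existing results: comparisons

The weighted sum was studied for circular and spherical formations in [2], [3], and for arbitrary shapes of single integrators in [4]. There the shape is controlled or rigid, so splitting does not arise. For unicycles without formation control, the guarantees closest to our work are those of [1]. The simulations in [1], [5] show swarms orbiting the source. The alignment result for unknown references in [6] assumes that they turn at a bounded rate, which can fail near a source.

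Topological obstructions to continuous global stabilization of an angle are classical [7]. It is also known that discontinuous attitude feedback can be defeated by arbitrarily small measurement noise [8]. Our examples use this kind of discontinuity, but they need no noise, since the closed loop produces the harmful reference itself.

Motions in which constant-speed agents separate around a fixed centroid are the balanced states of [9]. One of them appears below for the idealized direction. Finally, the lower bound on gradient estimation in [10] vanishes with the sensing radius, whereas our error is infinite for every initial radius. We know of no earlier closed-loop counterexample to the unicycle guarantees of [1].

### D. Consequences for the guarantees in [1]

- **The deformation bound is false.** According to [1, Lemma 2], each robot moves by less than $2\pi/\kappa$ relative to the centroid, where $\kappa$ is the gain. In Theorem 2, the distance between two robots grows like $2t$, the fastest rate the kinematics allow.
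- **The guarantee for the measured direction is false.** Section V-B of [1] asserts that a small initial size and a suitable gain keep the centroid near the source. Theorems 1 and 2 give initial states for which every gain fails.
- **Discarding a null set of initial states does not repair it.** Theorem 3 gives one log-concave signal for which each gain fails on an open set.

The statement of [1, Theorem 2] concerns only the centroid under the idealized direction. Its proof uses the false deformation bound, but we neither prove nor disprove that statement.

### E. Organization

Section II states the model. Section III reduces symmetric motions to three variables. Section IV proves escape from elliptical signals, and Section V proves escape from an open set. Section VI concludes. Two technical lemmas are proved in the Appendix.

## II. Preliminaries and problem formulation

### A. Notation and standard tools

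We write points of the plane as $(X,Y)$ and set $e_2=(0,1)$. We use two facts from [11, Lemmas 8.2 and 9.2]:

- *Barbalat's lemma.* A uniformly continuous function with a convergent integral over $[0,\infty)$ tends to zero.
- *Stability under small disturbances.* Suppose an equilibrium of a smooth system has a Hurwitz linearization. Then solutions stay in any prescribed neighborhood of it, provided the initial error and an additive disturbance are uniformly small enough.

### B. Robot dynamics and the scalar field

There are $N$ point robots with dynamics
$$
\dot p_i=(\cos\alpha_i,\sin\alpha_i),\qquad \dot\alpha_i=\omega_i .
$$
Their centroid is $p_c$. The offsets $x_i=p_i-p_c$ form the *deployment* $x$, which is *non-degenerate* if they span the plane.

**Definition 1.** As in [1], a *signal* is a positive $C^2$ function $\sigma$ that has bounded derivatives up to order two, vanishes at infinity, and has its maximum as its only critical point. We place this point, the *source*, at the origin. The signal is *elliptical* if
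$$
\sigma(X,Y)=f(hX^2+Y^2),\qquad h>0,\quad f\in C^2,\quad f'<0,
$$
and *radial* if, in addition, $h=1$.

In suitable axes, all Gaussians and all regularized power laws $(1+\|p\|^2)^{-k}$, $k>0$, are elliptical.

Up to positive factors, the two guiding vectors of [1] are
$$
L_\sigma=\sum_{i=1}^N\sigma(p_i)\,x_i,\qquad
L^1_\sigma=\sum_{i=1}^N x_ix_i^\top\nabla\sigma(p_c).
$$
The robots compute the *measured* direction $L_\sigma$. The *idealized* direction $L_\sigma^1$ is its first-order approximation.

### C. The controller and problem statement

Let $\alpha_d$ be the angle of the guiding vector. Let $\delta_i\in(-\pi,\pi]$ equal $\alpha_i-\alpha_d$ modulo $2\pi$, which is the sign used in the error dynamics of [1].

**Definition 2.** A *steering law* is
$$
\omega_i=-F(\delta_i), \tag{1}
$$
where $F:[-\pi,\pi]\to\mathbb R$ is odd, Lipschitz, and positive on $(0,\pi]$. The *proportional law* of [1] is $F(\delta)=\kappa\delta$ with $\kappa>0$.

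Call a state *regular* if the guiding vector is nonzero and all $|\delta_i|<\pi$. A *solution* is a Lipschitz trajectory of the robots that has $|\omega_i|\le\max|F|$ almost everywhere and satisfies (1) at regular states. This permits any convention at the remaining states that respects the turn-rate bound. Our uniqueness results hold in this whole class.

**Problem 1 (Staying at the source).** Given a signal, a deployment shape and $\epsilon>0$, choose the initial size and the gain so that, whatever the initial headings, $\|p_c(t)\|<\epsilon$ for all large $t$.

## III. Symmetric motions of the swarm

### A. Wings and split states

**Definition 3.** A *wing* is a list of offsets $(a_j,b_j)$, $j=1,\dots,n$, such that the $b_j$ sum to zero, are not all zero, and satisfy
$$
a_j<0\ \text{ if } b_j>0\quad(\textit{front robots}),\qquad
a_j>0\ \text{ if } b_j\le0\quad(\textit{rear robots}).
$$
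For $\xi\ge0$, $Y\in\mathbb R$ and $\beta\in(0,\pi)$, the *split state* $(\xi,Y,\beta)$ consists of $N=2n$ robots:

- $n$ robots at $(\xi+a_j,\,Y+b_j)$ with heading $\pi/2-\beta$;
- their mirror images at $(-\xi-a_j,\,Y+b_j)$ with heading $\pi/2+\beta$.

The centroid of a split state is $(0,Y)$, and its deployment is non-degenerate.

*Example 1 (Any symmetric shape).* Take a non-degenerate deployment that is symmetric about the $Y$-axis and has no robot on it. From each mirror pair, choose the left robot if the pair is above the centroid, and the right robot otherwise. The chosen robots form a wing with $\xi=0$. Thus the front robots point inward by the angle $\beta$, and the others point outward by the same angle. This angle may be arbitrarily small.

A V formation can instead be described with $\xi>\max_j|a_j|$. In that case all robots point outward, and the two halves never cross.

### B. The reduced system

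**Proposition 1 (Reduction to three variables).** *Let $\sigma$ be even in $X$. At a split state the guiding vector is $2Z(\xi,Y)e_2$, where*
$$
Z=\sum_{j=1}^n b_j\,\sigma(\xi+a_j,Y+b_j)\ \text{ for }L_\sigma,
\qquad
Z=\partial_Y\sigma(0,Y)\sum_{j=1}^n b_j^2\ \text{ for }L_\sigma^1 .
$$
*From every split state $(\xi_0,Y_0,\beta_0)$, the system*
$$
\dot\xi=\sin\beta,\qquad \dot Y=\cos\beta,\qquad
\dot\beta\in
\begin{cases}
\{-F(\beta)\}, & Z>0,\\
\{F(\pi-\beta)\}, & Z<0,\\
[-F(\beta),\,F(\pi-\beta)], & Z=0
\end{cases} \tag{2}
$$
*has a solution on $[0,\infty)$. Every solution of (2) keeps $\beta\in(0,\pi)$ and defines a solution of the swarm.*

*Proof.* The horizontal contributions of each mirror pair cancel, which gives the formulas for $Z$.

If $Z>0$, the two halves have heading errors $-\beta$ and $\beta$. If $Z<0$, their errors are $\pi-\beta$ and $\beta-\pi$. Since $F$ is odd, (1) reduces to (2) in both cases.

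The right-hand side of (2) is bounded and upper semicontinuous, with nonempty compact convex values. Hence local solutions exist [12]. If $\ell$ is a Lipschitz constant of $F$, then $-\ell\beta\le\dot\beta\le\ell(\pi-\beta)$. Thus $\beta$ cannot reach $0$ or $\pi$ in finite time, and solutions are global. ∎

We call these the *symmetric solutions*. Along each of them, $\xi$ is strictly increasing.

*Remark 1 (The gap in the deformation bound).* The proof of [1, Lemma 2] identifies $\delta_i-\delta_j$ with the continuous quantity $\alpha_i-\alpha_j$, and deduces exponential decay. The two agree only modulo $2\pi$. In a split state, the difference between the two errors jumps from $2\beta$ to $2\beta-2\pi$ when the reference reverses.

### C. Uniqueness

The controller is undefined when $Z=0$, so we need to know when the convention at such states is irrelevant. Call a symmetric solution *transversal* if $\frac{d}{dt}Z\ne0$ whenever $Z=0$.

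**Lemma 1 (Uniqueness and continuity).** *A transversal symmetric solution is the only solution of the swarm from its initial state. Solutions whose initial states tend to that state, symmetric or not, converge to it uniformly on bounded time intervals.*

*Proof.* See Appendix A. ∎

**Lemma 2 (Transversality is typical).** *Let $\sigma=\exp(-hX^2/2-g(Y))$ be a signal with $h>0$ and $g$ smooth. Let the robots follow $L_\sigma$ with the proportional law. Fix the wing, $\xi_0$ and $\kappa$. Then the symmetric solution is transversal for almost every $(Y_0,\beta_0)$ with $Z(\xi_0,Y_0)\ne0$.*

*Proof.* See Appendix B. ∎

In particular, Lemma 2 applies to every Gaussian in its principal axes.

## IV. Escape from elliptical signals

### A. Arbitrary symmetric shapes and steering laws

We first show that the place where the measured direction reverses moves forward as the halves separate.

**Proposition 2 (Location of the reversals).** *Let $\sigma$ be elliptical and fix a wing. There are constants $0\le\lambda_-\le\lambda_+$ and $C\ge0$ such that, for $\xi\ge0$,*
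$$
Z>0\ \text{ if } Y<\lambda_-\xi-C,\qquad
Z<0\ \text{ if } Y>\lambda_+\xi+C. \tag{3}
$$
*For $L_\sigma$ one can take $\lambda_->0$. For $L_\sigma^1$ one can take $\lambda_-=\lambda_+=C=0$.*

*Proof.* For $L_\sigma^1$, the sign of $Z$ is that of $-Y$.

For $L_\sigma$, put $Q_j=h(\xi+a_j)^2+(Y+b_j)^2$. If $i$ is a front robot and $j$ is a rear robot, then
$$
Q_j-Q_i=2(b_i-b_j)(\lambda_{ij}\xi+d_{ij}-Y), \tag{4}
$$
where
$$
\lambda_{ij}=h\,\frac{a_j-a_i}{b_i-b_j}>0,\qquad
d_{ij}=\frac{\lambda_{ij}(a_i+a_j)-(b_i+b_j)}2 .
$$
Let $\lambda_-$ and $\lambda_+$ be the least and greatest $\lambda_{ij}$, and let $C=\max|d_{ij}|$.

If $Y<\lambda_-\xi-C$, every front reading exceeds every rear reading. Choose a number $s$ strictly between the two groups of readings. Since the $b_j$ sum to zero,
$$
Z=\sum_j b_j\bigl(f(Q_j)-s\bigr)>0 .
$$
If $Y>\lambda_+\xi+C$, the order of the readings is reversed, and $Z<0$. ∎

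**Theorem 1 (Escape for every steering law).** *Consider any elliptical signal, any wing, any initial split state and any steering law. Along every symmetric solution:*

1. *For either guiding vector, $\xi(t)\to\infty$. Hence every robot tends to infinity, and the deformation is unbounded.*
2. *For $L_\sigma$, also $\|p_c(t)\|\to\infty$. For $L_\sigma^1$, the centroid stays bounded.*

*Proof.* Suppose that $\xi$ is bounded. Then $\sin\beta$ is positive, Lipschitz and integrable. By Barbalat's lemma, $\beta\to0$ or $\beta\to\pi$.

If $\beta\to0$, then $Y\to+\infty$. By (3), eventually $Z<0$, so the positive function $\beta$ is eventually increasing. This is a contradiction. If $\beta\to\pi$, then $Y\to-\infty$ and eventually $Z>0$. Then $\beta<\pi$ is eventually decreasing, again a contradiction. This proves the first claim.

Now set $w=Y-\lambda_-\xi$, and define $\beta_-\in(0,\pi/2]$ by $\cot\beta_-=\lambda_-$. We have $|\dot w|\le1+\lambda_-$, and $\dot w\ge0$ whenever $\beta\le\beta_-$.

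On a time interval where $w<-C$, we have $\dot\beta=-F(\beta)$. After at most
$$
T_0=\int_{\beta_-}^{\pi}\frac{ds}{F(s)}<\infty
$$
time units, the inequality $\beta\le\beta_-$ holds for the rest of that interval. Therefore
$$
w(t)\ge\min\{w(0),-C\}-(1+\lambda_-)T_0\qquad\text{for all }t\ge0 .
$$
For $L_\sigma$ we have $\lambda_->0$, so $Y\to\infty$. For $L_\sigma^1$ the estimate bounds $Y$ from below. Replacing $(Y,\beta)$ by $(-Y,\pi-\beta)$ bounds it from above. ∎

By Example 1, this covers every mirror-symmetric shape without robots on its axis, at every scale. The size condition of [1, Proposition 2] may hold initially with any margin, but the closed loop does not preserve it.

*Remark 2 (Variations of the controller).* The proof also applies if $F$ is multiplied by a common time-varying gain between two positive constants. A feed-forward term $\dot\alpha_d$, as used in [13], vanishes wherever it is defined along a symmetric solution.

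Suppose instead that the direction is initially nonzero, is sampled periodically, and is held between samples and whenever a sample vanishes. Then the solution is unique and symmetric. The proof applies with $T_0$ increased by one sampling period.

### B. The exact escape speed of four robots

For $N=4$, the wing has one front robot and one rear robot. For $L_\sigma$, let $\lambda$ and $d$ be the constants in (4). For $L_\sigma^1$, put $\lambda=d=0$.

**Theorem 2 (Four robots).** *Let $\sigma$ be elliptical and $N=4$, and use the proportional law with any $\kappa>0$. From every split state with $Z\ne0$, the swarm has exactly one solution. It is symmetric and transversal, and*
$$
Y-\lambda\xi\to d,\qquad
(\dot\xi,\dot Y)\to\frac{(1,\lambda)}{\sqrt{1+\lambda^2}} .
$$

*Proof.* Take a symmetric solution. Define $\beta_*\in(0,\pi/2]$ by $\cot\beta_*=\lambda$, and put
$$
z=(Y-\lambda\xi-d)\sin\beta_*,\qquad
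\eta=\beta_*-\beta\in(\beta_*-\pi,\beta_*).
$$
Since $f'<0$, Proposition 1 and (4) show that $Z$ equals $-z$ times a positive continuous function. From (2),
$$
\dot z=\sin\eta,\qquad \dot\eta=-\kappa\eta-U'(z)\quad\text{when } z\ne0,
$$
where $U(z)=\kappa\max\{(\pi-\beta_*)z,\,-\beta_*z\}$. The first equation also holds when $z=0$.

The energy $W=1-\cos\eta+U(z)$ satisfies
$$
\dot W=-\kappa\,\eta\sin\eta \tag{5}
$$
almost everywhere. This includes the set of times where $z=0$: at almost all such times $\dot z=0$, so $\eta=0$ and both sides vanish.

For $|\eta|<\pi$ we have $0\le\eta\sin\eta\le2(1-\cos\eta)$. Hence
$$
W(t)\ge e^{-2\kappa t}W(0)>0 .
$$
It follows that $z$ and $\dot z$ never vanish together. The solution is transversal, and Lemma 1 gives uniqueness.

By (5) and Barbalat's lemma, $\eta\sin\eta\to0$. Since $\eta$ stays away from $\pm\pi$, we obtain $\beta\to\beta_*$, which gives the limiting velocity.

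Finally, $W$ converges, so $U(z)$ converges. If its limit were positive, $z$ would eventually keep one sign, forcing $\beta\to0$ or $\beta\to\pi$. Hence $z\to0$. ∎

*Example 2 (The square).* Take a radial signal and robots at $(\pm r,\,Y_0\pm r)$, with any $r>0$ and $Y_0<0$. This shape is isotropic and centrally symmetric, the two properties favored in [1]. Give the robots the headings of Example 1.

For $L_\sigma$ we have $\lambda=1$ and $d=0$. At every gain, the centroid passes through the source and leaves with limiting speed $1/\sqrt2$. For $L_\sigma^1$, the centroid converges to the source while the two halves separate with limiting speed $2$.

**Corollary 1 (Large excursions without symmetry).** *In Theorem 2, fix $\kappa,\epsilon,\rho>0$ and suppose $Y_0<0$. Every solution that starts close enough to the given state has $\max_i\|x_i(t)-x_i(0)\|>\rho$ at some time. For $L_\sigma$, its centroid also comes within $\epsilon$ of the source and is later farther than $\rho$ from it.*

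*Proof.* The symmetric solution has these properties on a bounded time interval. Apply Lemma 1. ∎

## V. Escape from an open set of initial states

Corollary 1 leaves room for a perturbed swarm to return eventually. We now exclude this for a signal arbitrarily close to a Gaussian.

Fix $R\ge1$. Choose a smooth even function $g$ such that
$$
g(Y)=Y^2/2\ \text{ for }|Y|\le R,\qquad
0\le g''\le1,\qquad
g''(Y)=0\ \text{ for }|Y|\ge R+1 .
$$
Write $c=g'(R+1)\in[R,R+1]$, and define
$$
\sigma_R(X,Y)=\exp\bigl(-X^2/2-g(Y)\bigr).
$$
This is a smooth log-concave signal that equals the round Gaussian on the strip $|Y|\le R$. Outside the strip, both functions and their derivatives up to order two are $O(R^2e^{-R^2/2})$. Thus $\sigma_R$ tends to the round Gaussian in the uniform $C^2$ norm as $R\to\infty$.

The idea is that the halves now separate by only a finite amount. Once the swarm is wide enough, its measured direction points away from the source forever. The robots then become parallel again, and their outward flight is stable.

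**Theorem 3 (Stable escape).** *Let the robots follow $L_{\sigma_R}$ with the proportional law and any gain $\kappa>0$. Fix $\xi_0\ge0$ and a wing whose front robots satisfy*
$$
a_j^2<2Rb_j . \tag{6}
$$
*For almost every $(Y_0,\beta_0)$ with $Z(\xi_0,Y_0)\ne0$, the initial split state has a neighborhood in the full state space $(\mathbb R^2\times\mathbb S^1)^N$ from which every solution satisfies*
$$
e_2^\top\dot p_i(t)\ge\tfrac12\qquad\text{for all }i\text{ and all large }t .
$$

Every wing satisfies (6) once it is scaled down sufficiently. So a single signal defeats arbitrarily small swarms at every gain, for every even $N\ge4$.

*Proof.* By Lemma 2, we may assume that the symmetric solution is transversal. We find its limit, prove that this limit is stable, and then apply Lemma 1.

*Step 1: the symmetric solution.* Let $\sigma_i$ and $\sigma_j$ be the readings of a front and a rear robot. Since $|g'|\le c$,
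$$
\log\frac{\sigma_i}{\sigma_j}\ge(a_j-a_i)\Bigl(\xi+\frac{a_i+a_j}2\Bigr)-c\,(b_i-b_j).
$$
As in Proposition 2, there is therefore a $\xi_1$ such that $Z>0$ for all $\xi\ge\xi_1$ and all $Y$. Once $\xi\ge\xi_1$, we have $\dot\beta=-\kappa\beta$ forever, and $\xi$ grows by at most $\pi/\kappa$ more. In every case, $\xi$ increases strictly to a finite limit $\xi_\infty$. By Barbalat's lemma, $\beta\to0$ or $\beta\to\pi$.

When $\pm Y$ is large, $Z$ is a positive multiple of
$$
Z_\pm(\xi)=\sum_j b_j\exp\bigl(-a_j\xi-a_j^2/2\mp cb_j\bigr).
$$
For $\xi\ge0$, the exponent in $Z_-$ is positive for front robots by (6), and negative for rear robots. Since the $b_j$ sum to zero, $Z_->0$. In particular, all sufficiently negative $Y_0$ satisfy $Z(\xi_0,Y_0)\ne0$.

If $\beta\to\pi$, then $Y\to-\infty$ and eventually $\dot\beta=-\kappa\beta$, which is impossible. Hence $\beta\to0$ and $Y\to+\infty$.

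The function $Z_+$ is strictly increasing, because all $a_jb_j\le0$ and some are negative. If $Z_+(\xi_\infty)\le0$, then $Z<0$ at all large times, contradicting $\beta\to0$. We conclude that
$$
Z_+(\xi_\infty)>0. \tag{7}
$$

*Step 2: stability of the outward flight.* We now drop the symmetry. Let $X$ be the abscissa of the centroid, and write $x_i=(x_i^X,x_i^Y)$. While every robot has ordinate greater than $R+1$, the guiding vector is a positive multiple of
$$
V(X,x)=\sum_{i=1}^N w_i\,x_i,\qquad
w_i=\exp\bigl(-Xx_i^X-(x_i^X)^2/2-cx_i^Y\bigr).
$$
This does not depend on the ordinate of the centroid, so $(X,x,\alpha)$ obeys an autonomous system.

Let $x_\infty$ be the symmetric deployment at $\xi=\xi_\infty$. By (7), $V(0,x_\infty)=v\,e_2$ with $v>0$. Hence
$$
\mathcal E=\bigl(0,\ x_\infty,\ (\pi/2,\dots,\pi/2)\bigr)
$$
is an equilibrium of the autonomous system. Near it, the angle $\theta(X,x)$ of $V$ is smooth, and
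$$
\nu:=\partial_X\theta(0,x_\infty)=\frac1v\sum_i w_i\,(x_i^X)^2>0 .
$$

Choose a neighborhood $\mathcal U$ of $\mathcal E$ in which $V\neq0$ and in which $\theta$ and all headings are within $\pi/3$ of $\pi/2$. There $\delta_i=\alpha_i-\theta$ holds without reduction modulo $2\pi$. Every robot also moves upward at speed at least $1/2$, so it stays above the line $Y=R+1$.

Let a solution be in $\mathcal U$ at time $t_1$, with all robots above that line. Let $\Delta$ be its largest heading difference at that time. As long as the solution remains in $\mathcal U$,
$$
|\alpha_i-\alpha_j|\le\Delta e^{-\kappa(t-t_1)},\qquad
\|x_i(t)-x_i(t_1)\|\le\Delta/\kappa . \tag{8}
$$
With $u=\alpha_1-\pi/2$, it follows that
$$
\dot X=-\sin u+q_1(t),\qquad
\dot u=-\kappa u+\kappa\bigl(\theta(X,x_\infty)-\pi/2\bigr)+q_2(t),
$$
where $|q_1|+|q_2|\le C_1\bigl(\Delta+\|x(t_1)-x_\infty\|\bigr)$ for a constant $C_1$.

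The undisturbed system has the linearization
$$
\begin{pmatrix}0&-1\\ \kappa\nu&-\kappa\end{pmatrix},
$$
which is Hurwitz. Stability under small disturbances, together with (8), gives an open neighborhood $\mathcal U'$ of $\mathcal E$ from which solutions never leave $\mathcal U$.

*Step 3: conclusion.* By Step 1, at some finite time the symmetric solution is in $\mathcal U'$ and has all robots above $Y=R+1$. By Lemma 1, the same holds at that time for every solution starting sufficiently close to it. Step 2 finishes the proof. ∎

*Remark 3.* If $Y_0<0$, the symmetric centroid passes through the source. After shrinking the neighborhood, every swarm in Theorem 3 therefore brings its centroid within a prescribed $\epsilon$ of the source before leaving. The neighborhood depends on $\kappa$ and may be very small.

## VI. Conclusion

Turning all robots toward one ascending direction does not guarantee that a constant-speed swarm stays together. With the measured direction, the loss of cohesion can carry the centroid to infinity. This happens at every gain, even for an arbitrarily small square in a round Gaussian. For a nearby log-concave signal, it happens on an open set of initial states.

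An all-time guarantee therefore needs an additional ingredient, such as exactly equal initial headings or feedback on the formation. Three questions remain open:

- How does the probability of escape depend on the gain?
- Can odd-sized swarms also fail at every gain from one initial state?
- Does the centroid statement of [1, Theorem 2] hold for $L_\sigma^1$ by a different proof?

## Appendix

### A. Proof of Lemma 1

Let $G(p)$ be the guiding vector, a locally Lipschitz function of the positions. A split state with $Z\ne0$ is regular, and the closed loop is locally Lipschitz near it. Another solution $(\tilde p,\tilde\alpha)$ can therefore branch from the symmetric one only at a time $t_0$ where $Z=0$.

By transversality, there is a $c_0>0$ such that $\|G(p(t))\|\ge c_0(t-t_0)$ just after $t_0$. Put
$$
e(t)=\max_i\sup_{t_0\le s\le t}|\tilde\alpha_i(s)-\alpha_i(s)| .
$$
The turn rates are bounded, so $e(t)\to0$ as $t\downarrow t_0$. Integrating the velocities gives $\|\tilde p_i(t)-p_i(t)\|\le(t-t_0)e(t)$, and hence
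$$
\|G(\tilde p(t))-G(p(t))\|\le C_2\,(t-t_0)\,e(t).
$$
For small $t-t_0>0$, both guiding vectors are thus nonzero, and their angles differ by at most $C_3e(t)$.

The symmetric heading errors have absolute value $\beta$ or $\pi-\beta$, so they stay away from $\pi$ near $t_0$. Both states are therefore regular just after $t_0$, and
$$
e(t)\le C_4\int_{t_0}^t e(s)\,ds .
$$
Grönwall's inequality gives $e=0$, so no branching occurs.

For continuity, take solutions whose initial states converge to the symmetric one. They are uniformly Lipschitz, so every subsequence has a further subsequence that converges uniformly on bounded intervals. The limit obeys the kinematics and the turn-rate bound. It also satisfies (1) at regular states, because these form an open set on which the controller is continuous. By uniqueness, it is the symmetric solution. ∎

### B. Proof of Lemma 2

We adapt the standard volume argument that flows avoid sets of codimension two; see [14].

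Writing $\sigma_j$ for the readings of the wing, we have
$$
\partial_\xi Z=-h\xi Z-h\sum_j a_jb_j\sigma_j ,
$$
which is positive wherever $Z=0$. Thus $\Gamma=\{Z=0\}$ is a smooth curve. Let $\mathcal T$ be the set of $(\xi,Y,\beta)$ such that $(\xi,Y)\in\Gamma$ and $(\sin\beta,\cos\beta)$ is tangent to $\Gamma$ there. It is a smooth one-dimensional submanifold, closed in $\mathbb R^3$. The $s$-neighborhood of any bounded part of $\mathcal T$ has volume $O(s^2)$.

For initial data $y=(Y_0,\beta_0)$ with $Z\ne0$, let $\tau(y)\in(0,\infty]$ be the first time at which the solution of (2) meets $\mathcal T$. Before this time, all crossings of $\Gamma$ are transversal. They cannot accumulate before $\tau(y)$, by Rolle's theorem. The solution is therefore unique and depends continuously on $y$ on $[0,\tau(y))$. In particular, $\tau$ is lower semicontinuous, and hence measurable.

Let $\Phi(t,y)$ be the state at a time $0<t<\tau(y)$. This map is injective, because transversal solutions are unique backward in time and have $\xi=\xi_0$ only at $t=0$.

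On each side of the switching surface, (2) has divergence $-\kappa$. The normal velocity is continuous across that surface, since $Z$ does not depend on $\beta$, so a crossing does not change volume. Consequently, except at crossing times,
$$
|\det D\Phi(t,y)|=e^{-\kappa t}\sin\beta_0 .
$$

For a positive integer $k$, let $B_k$ be the set of these initial data with
$$
|Y_0|\le k,\qquad \sin\beta_0\ge1/k,\qquad 1/k\le\tau(y)\le k .
$$
For $0<s<1/k$, consider the image under $\Phi$ of
$$
\{(t,y):\ y\in B_k,\ \tau(y)-s<t<\tau(y)\}.
$$
Its volume is at least $k^{-1}e^{-\kappa k}\,s\operatorname{area}(B_k)$. Velocities are bounded, so it lies within distance $O(s)$ of a bounded part of $\mathcal T$ and has volume $O(s^2)$. Letting $s\to0$ gives $\operatorname{area}(B_k)=0$.

The sets $B_k$ exhaust $\{\tau<\infty\}$, which proves the lemma. ∎
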